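\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{How Large a Network Can $k$ Strong Nodes Keep Connected?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the safety connectivity game of Gr\"uner, Radmacher, and Thomas, ``Destructor'' deletes nodes of a network, and ``Constructor'' tries to keep the network connected by moving strong nodes that restore the nodes they visit.
We ask for the largest number $N(\Delta,k)$ of nodes in an initially intact network of maximum degree at most~$\Delta$ on which she wins with $k$ strong nodes and without creating nodes.
For every fixed~$k$ the answer is $\Theta(\Delta^3/\log^{(k)}\Delta)$, where $\log^{(k)}$ is the $k$-fold iterated logarithm.
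So the optimum has order $\Delta^3/\log\Delta$ for one strong node and $\Delta^3/\log\log\Delta$ for two.
For $k\ge\log^*\Delta$ we determine $N(\Delta,k)$ up to a factor $O((\log^*\Delta)^2)$.
These results depend on the equal speed of the players.
If Constructor has to skip periodically, the largest size is at most nearly linear in $k\Delta$; if she may take two steps per turn, it is $k\cdot2^{\Theta(\sqrt{\Delta\log\Delta})}$.
\end{abstract}

\section{Introduction and Motivation}

Connectivity games~\cite{RT08,GRT11,GRT13} describe the maintenance of a network under adversarial faults.
One player, \emph{Destructor}, deletes a node in each turn.
His opponent, \emph{Constructor}, owns a few \emph{strong nodes}, which are immune to deletion.
In each turn she may shift one of them along an edge, and the node where it arrives is restored.
In the safety game she has to keep the network connected forever.

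Work on these games has concentrated on deciding the winner on a given network.
We take the view of a designer who is free to choose the network and who wants to know how much a strong node can achieve.
Without a limit on the degree, one strong node at the center of a star protects arbitrarily many nodes.
Hence we ask:
\emph{how many nodes can a network of maximum degree~$\Delta$ have if $k$ strong nodes keep it connected?}
We assume that all nodes are initially active and that no nodes are created, and we denote the maximum by $N(\Delta,k)$.

A strong node that never moves protects only its neighbors.
One might expect mobility to enlarge this territory, and $k$ strong nodes to protect about $k$ such territories.
The second expectation is wrong.
Our main result (Theorem~\ref{thm:main}) is that, for every fixed~$k$ and $\Delta\to\infty$,
\[
  N(\Delta,k)=\Theta\biggl(\frac{\Delta^3}{\underbrace{\log\log\cdots\log}_{k}\Delta}\biggr).
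\]
In particular, the ratio $N(\Delta,k+1)/N(\Delta,k)$ tends to infinity, although the additional strong node gives Constructor no additional move.
Table~\ref{tab:results} also lists our bounds for large~$k$ and for other speeds.

\begin{table}[ht]
\centering
\begin{tabular}{lll}\toprule
Constructor's speed & strong nodes & largest number of nodes\\ \midrule
skips every $p$-th turn & any $k$ & $O(k\Delta\log\Delta/\log\log\Delta)$\\[2pt]
one step per turn & fixed $k$ & $\Theta(\Delta^3/\log^{(k)}\Delta)$\\
 & $k\ge\log^*\Delta$ & $\Omega(k\Delta^3/(\log^*\Delta)^2)$, at most $k\Delta^3$\\[2pt]
two steps per turn & any $k$ & $k\cdot 2^{\Theta(\sqrt{\Delta\log\Delta})}$\\ \bottomrule
\end{tabular}
\caption{Bounds for initially intact networks of degree at most $\Delta$, without node creation.}
\label{tab:results}
\end{table}

Let us indicate where the logarithms come from.
As long as Destructor deletes a node in every turn, Constructor can never make up for a move that restores nothing.
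In the long run she can therefore travel only through deleted nodes, and Destructor can build walls out of nodes that he leaves \emph{active}.
He builds such a wall around a region that $k-1$ strong nodes cannot defend, and thereby confines all $k$ of them.
He then prepares so many attacks outside that they cannot all be answered.
The number of attacks he needs is exponential in the number of neighborhoods that make up the region, so induction on~$k$ gives a tower of height~$k$.

Constructor matches this by a division of labor.
Her first strong node can reach any prescribed part of the network, but only if that part is almost entirely deleted.
Each further strong node copes with exponentially more active nodes.
In return, it only promises to reach \emph{some} part from a list that is announced in advance.

Section~\ref{sec:model} fixes the model.
Sections~\ref{sec:destructor} and~\ref{sec:constructor} contain the strategies of Destructor and Constructor, and Section~\ref{sec:unbalanced} treats unequal speeds.
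Open questions are collected at the end.

\paragraph{Related Work.}
The game is due to Radmacher and Thomas~\cite{RT08}; we use the formulation of Gr\"uner, Radmacher, and Thomas~\cite{GRT11}, whose extended version is~\cite{GRT13}.
The closest earlier question appears among the perspectives of~\cite{GRT11}, which propose to minimize the number of strong nodes on a given network and report heuristics for this task.
We are not aware of earlier bounds on $N(\Delta,k)$.
Our proofs do not use the complexity results of these papers.

In \emph{eternal domination} (see~\cite{KM16}) a guard has to move to each attacked node at once.
The guards must then form a dominating set, which limits the graph to $k(\Delta+1)$ nodes.
Constructor has more freedom because she may leave a node deleted.
The idea that previously visited nodes can serve as obstacles also occurs in the \emph{entanglement} game~\cite{BG05}.

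We borrow techniques from \emph{cup games}, in which one player pours water into cups and the other removes it.
Our invariants with harmonic growth follow the analysis of these games~\cite{DS87,ABF03,Kus20}.
Destructor's final attack is the familiar strategy of spreading moves evenly over untouched targets, as in the \emph{box game} of Chv\'atal and Erd\H{o}s~\cite{CE78}.
The \emph{minimum backlog problem} of Bender et al.~\cite{BFK15} is a cup game in which the emptier walks on a graph.
There a visit empties a cup completely, so time spent on travel can be recovered.
Our bounds for two steps per turn adapt arguments from that paper.
At equal speeds no such recovery is possible, which is why we need the walls and the lists.
Finally, the use of polynomials to obtain sets with small intersections is classical~\cite{KS64}.

\section{Safety Games on Networks of Bounded Degree}\label{sec:model}

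A \emph{network} consists of
\begin{itemize}
\item a finite undirected graph $G=(V,E)$,
\item a set $A\subseteq V$ of \emph{active} nodes, the others being \emph{deleted},
\item a set $S\subseteq A$ of \emph{strong} nodes, the other active nodes being \emph{weak}.
\end{itemize}
It is \emph{connected} if $A$ induces a connected subgraph.
A \emph{round} consists of a turn of Destructor followed by a turn of Constructor, and either player may skip.
\begin{description}
\item[Deletion:] Destructor removes a weak node from~$A$.
\item[Movement:] Constructor picks an edge $uv$ with $u\in S$ and $v\notin S$, replaces $u$ by $v$ in~$S$, and adds $v$ to~$A$.
The node $u$ stays active. The move \emph{restores} $v$ if $v$ was deleted.
\end{description}
Constructor wins a play if the network is connected initially and after every turn of either player.
This is the unlabeled safety game of~\cite{GRT11}.

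For $\Delta\ge2$ and $k\ge1$, let $N(\Delta,k)$ be the maximum of $|V|$ over all initial networks with $A=V$, $1\le|S|\le k$, and maximum degree at most~$\Delta$ on which Constructor has a winning strategy.

\begin{remark}
The non-expanding games of~\cite{GRT11} also allow labels.
Labels only restrict movement, and a relabeling changes neither $A$ nor~$S$.
Hence admitting all non-expanding games does not change $N(\Delta,k)$.
\end{remark}

The \emph{ball} $B(x)$ consists of its \emph{center} $x$ and all neighbors of~$x$.
We put $B(X)=\bigcup_{x\in X}B(x)$.
Balls, paths, and distances refer to~$G$, regardless of which nodes are active.
A node is \emph{isolated} if it is active and has no active neighbor.
We write $\log x$ for $\max\{1,\log_2x\}$, $\log^{(k)}$ for its $k$-th iterate, and $\log^*\Delta$ for the least $k$ with $\log^{(k)}\Delta=1$.
All asymptotic statements refer to $\Delta\to\infty$.

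\begin{example}
If the strong nodes never move, every ball must contain one of them, since otherwise Destructor isolates its center.
So there are at most $k(\Delta+1)$ nodes.

Now take a clique of $d\ge2$ nodes, one of them strong, and add for each pair of clique nodes a new node adjacent to both.
Constructor restores each deleted clique node at once and skips otherwise.
At most one clique node is deleted at any time, so she wins.
The maximum degree is $2(d-1)$, and thus $N(\Delta,1)=\Omega(\Delta^2)$.
To go beyond order $\Delta^2$, she has to be able to leave some nodes at distance more than two from her strong node.
\end{example}

\section{Results for Destructor}\label{sec:destructor}

In this section $G$ has $n$ nodes and maximum degree at most~$\Delta$, and all nodes are initially active.

\paragraph{Traps.}
For $X\subseteq V$, the \emph{local game at~$X$} is played with the usual moves on the subgraph induced by $B(X)$, and Destructor's goal is to isolate a node of~$X$.
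We call $X$ a \emph{$j$-trap} if he can reach this goal, without skipping and without deleting a node of~$X$, from \emph{every} position of the local game in which it is his turn, all of $X$ is active, and there are at most $j$ strong nodes.
For instance, a single node forms a $0$-trap.

Destructor can use a $j$-trap $X$ in a larger graph whenever $B(X)$ contains at most $j$ strong nodes.
He follows his local strategy and treats moves outside $B(X)$ as skips.
After a strong node has entered or left $B(X)$, he starts the local strategy afresh from the current position.
We say that he \emph{attacks}~$X$.
If from some time on he attacks $X$ and no strong node enters or leaves $B(X)$, he isolates a node of~$X$.

\begin{lemma}\label{lem:trapwins}
If $G$ has a $k$-trap $X$ with $|X|\ge2$, Destructor wins against every placement of at most $k$ strong nodes.
\end{lemma}
\begin{proof}
Destructor attacks $X$. Suppose that no node of $X$ is ever isolated.
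In each round he deletes a node of $B(X)$, and Constructor restores at most one.
The number of active nodes in $B(X)$ at the start of a round is thus non-increasing, and eventually constant.
From then on each move of Constructor restores a node of $B(X)$.
So no strong node leaves $B(X)$ any more, and at most $k$ further moves enter it.
After the last of them the attack succeeds, a contradiction.
When a node of $X$ is isolated, another node of $X$ is active, and the network is disconnected.
\end{proof}

This already gives a cubic bound.

\begin{theorem}\label{thm:cubic}
For all $\Delta\ge2$ and $k\ge1$ we have $N(\Delta,k)\le k\Delta^3$.
\end{theorem}
\begin{proof}
At most $1+\Delta+\Delta(\Delta-1)+\Delta(\Delta-1)^2\le\Delta^3$ nodes lie within distance three of a given node.
If $n>k\Delta^3$, we can greedily choose a set $X$ of $k+1$ nodes at pairwise distance at least four.
Their balls are the components of the subgraph induced by $B(X)$.
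In the local game one of them never contains a strong node, so $X$ is a $k$-trap.
\end{proof}

\paragraph{Nested Traps.}
A smaller network need not contain even two nodes at distance four.
We show how Destructor can replace distance by walls.
Call a set of nodes \emph{scattered} if their balls are pairwise disjoint and no path $u\,v\,w$ has its three nodes in three different balls.

\begin{lemma}\label{lem:step}
Let $j,d\ge1$ be integers, let $X$ be a $(j-1)$-trap, and let $Z$ be a set disjoint from~$X$ such that
\begin{enumerate}
\item $X\cup Z$ is scattered,
\item for each $z\in Z$, at most $d$ nodes of $B(z)$ have a neighbor in $B(X)$,
\item $|Z|\ge(j+1)3^d$.
\end{enumerate}
Then $X\cup Z$ is a $j$-trap.
\end{lemma}
\begin{proof}
Consider the local game at $X\cup Z$ with at most $j$ strong nodes.
Let the \emph{wall} $W$ consist of the nodes of $B(Z)$ that have a neighbor in $B(X)$.
Destructor plays in two phases and stops as soon as a center is isolated.

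In the first phase he attacks $X$ whenever $B(X)$ contains at most $j-1$ strong nodes.
In every other turn $B(Z)$ contains no strong node, and he deletes an active node of $B(Z)\setminus(Z\cup W)$.
If no such node exists in one of these turns, he begins the second phase instead.

Suppose that the first phase lasts forever.
He deletes a node in every round, so from some time on each move of Constructor restores a node.
He never deletes a node of~$W$, so from some later time on no move ends in~$W$.
A move that leaves $B(X)$ ends in~$W$.
Hence no strong node leaves $B(X)$ any more, and eventually none enters it either.
If $B(X)$ then contains at most $j-1$ strong nodes, the attack on $X$ succeeds.
Otherwise he deletes nodes of $B(Z)$ forever while none is restored.
Both cases are contradictory.

When the second phase begins, $B(Z)$ contains no strong node, and each $z\in Z$ has at most $d$ active neighbors.
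Call $B(z)$ \emph{fresh} until a move of Constructor ends in it; this move \emph{spoils} the ball.
Destructor makes $d$ passes.
In a pass he goes through the balls that are fresh at its start.
If a ball is still fresh when he comes to it, he spends one turn on deleting an active neighbor of its center.

Since $Z$ is scattered, three consecutive moves of the same strong node cannot all spoil a ball.
A strong node that moves $L$ times therefore spoils at most $(2L+2)/3$ balls.
A pass that starts with $M$ fresh balls takes at most $M$ rounds, so at most $(2M+2j)/3$ balls are spoiled in it.
The number $M'$ of fresh balls that remain satisfies
\[
  M'+j\ \ge\ (M+j)/3 .
\]
By the third assumption some ball is still fresh after $d$ passes.
Its center has lost an active neighbor in each pass and is isolated.
\end{proof}

The next lemma finds nested traps in every sufficiently large network.
For a positive integer~$C$ define
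\[
  s_0=1,\qquad s_j=s_{j-1}+(j+1)\,3^{4Cs_{j-1}} .
\]

\begin{lemma}\label{lem:find}
If $n\ge\Delta^3/C$ and $72C^2s_k^3<\Delta$, then $G$ has a $k$-trap of $s_k$ nodes.
\end{lemma}
\begin{proof}
We draw a random sequence of $s_k$ nodes and write $X_j$ for the set of its first $s_j$ terms.
The first term is uniform in~$V$.
Given $X_{j-1}$, let $U$ be the set of nodes within distance two of it.
Then
\[
  \sum_{z\in V}|B(z)\cap U|\ \le\ (\Delta+1)(\Delta^2+1)s_{j-1}\ \le\ 2\Delta^3s_{j-1}\ \le\ 2Cs_{j-1}n .
\]
So at least $n/2$ nodes $z$ satisfy $|B(z)\cap U|\le4Cs_{j-1}$.
We draw the next $s_j-s_{j-1}$ terms independently and uniformly from these nodes.

Conditioned on all earlier terms, a term takes any given value with probability at most $2/n$.
There are at most $n(\Delta^2+1)\le2n\Delta^2$ ordered pairs of nodes whose balls intersect, including the pairs of equal nodes.
There are at most $n\Delta^2(\Delta+1)^3\le8n\Delta^5$ triples $(x,x',x'')$ for which some path $u\,v\,w$ has $u\in B(x)$, $v\in B(x')$, and $w\in B(x'')$.
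Thus the probability that the terms fail to be distinct and scattered is at most
\[
  s_k^2\cdot2n\Delta^2\Bigl(\frac2n\Bigr)^2+s_k^3\cdot8n\Delta^5\Bigl(\frac2n\Bigr)^3
  \ \le\ \frac{8Cs_k^2+64C^2s_k^3}{\Delta}\ <\ 1 .
\]
Fix a sequence for which this failure does not occur.
The set $X_0$ is a $0$-trap.
Lemma~\ref{lem:step}, applied with $Z=X_j\setminus X_{j-1}$ and $d=4Cs_{j-1}$, shows inductively that $X_j$ is a $j$-trap.
\end{proof}

\begin{theorem}\label{thm:upper}
If $k\ge1$ and $\log^{(k)}\Delta\ge32$, then $N(\Delta,k)\le64\,\Delta^3/\log^{(k)}\Delta$.
\end{theorem}
\begin{proof}
Let $L=\log^{(k)}\Delta$ and $C=\lfloor L/32\rfloor\ge L/64$.
Since $j+1\le2s_{j-1}$, we have $s_j\le3s_{j-1}81^{Cs_{j-1}}\le2^{8Cs_{j-1}}$.
Put $u_j=72C^2s_j^3$.
From $72C^2\le2^{7C}$ we obtain $u_j\le2^{31Cs_{j-1}}$ for $j\ge1$.
Hence $u_1\le2^{31C}$, and $u_j\le2^{u_{j-1}}$ for $j\ge2$.
It follows that $\log^{(k)}u_k\le31C<L$, and so $u_k<\Delta$.
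By Lemmas~\ref{lem:find} and~\ref{lem:trapwins}, Destructor wins whenever $n\ge\Delta^3/C$.
\end{proof}

\section{Results for Constructor}\label{sec:constructor}

A \emph{chain} is a network whose nodes are partitioned into linearly ordered cliques of a common size~$s$, called \emph{cells}, such that consecutive cells are completely joined.
These edges contribute at most $3s-1$ to each degree; further edges are allowed.
Constructor \emph{sustains} a chain if she can ensure that every cell contains an active node at all times.
In that case she wins the safety game.

\begin{remark}\label{rem:copies}
If Constructor sustains a chain with $k$ strong nodes, she sustains the concatenation of $j$ copies with $jk$ strong nodes.
She answers each deletion in the copy where it took place and skips when Destructor skips.
\end{remark}

\paragraph{The Network.}
Fix integers $k\ge1$ and $z\ge10$, and define
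\[
  z_1=z,\qquad z_{r+1}=2^{z_r},\qquad t_0=0,\qquad t_r=z_{r+1}^9\quad(r\ge1),\qquad c=67z+5k .
\]
Suppose that $q$ is a prime with
\begin{equation}\label{eq:q}
  q\ge c^2\qquad\text{and}\qquad m:=cq^2\le t_k .
\end{equation}
We regard $1,\dots,c$ as distinct elements of the field $\mathbb F_q$.
The $m$ cells of our chain, in any order, are named by the quadratic polynomials over $\mathbb F_q$ with leading coefficient in $\{1,\dots,c\}$.
Cell $f$ consists of the $cq$ nodes $(f,\rho,a)$, where $\rho\in\{1,\dots,c\}$ is the \emph{row} of the node and $a\in\mathbb F_q$.
For any two cells $f\ne g$ and each row~$\rho$ we add an edge, called a \emph{link}, between
\[
  (f,\rho,g(\rho))\qquad\text{and}\qquad(g,\rho,f(\rho)).
\]
Exactly $cq$ cells $g$ satisfy $g(\rho)=a$, so a node lies on at most $cq$ links.
The network therefore has $c^2q^3$ nodes and maximum degree less than $4cq$.

We group the rows into \emph{layers}.
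Layer~$1$ has $67z$ rows, and each of the layers $2,\dots,k$ has five rows.
The remaining five rows form the \emph{reserve}.
Let $k'\le k$ be least with $m\le t_{k'}$.
Constructor uses $k'$ strong nodes.
The $r$-th one starts at an arbitrary node of layer~$r$ and never leaves this layer.

Her strategy is governed by the following numbers.
For $r\ge2$ let $y_r=z_r^7$, and let $\nu(u)$ be the number of $r\ge2$ with $y_r\le u$.
Define an increasing function $h$ on the positive integers, and thresholds~$\theta_r$, by
\[
  h(1)=7,\qquad h(u+1)=h(u)+\frac{3+2\nu(u+1)}{u+1},\qquad \theta_r=h(t_r)+1 .
\]
We need the estimates
\begin{equation}\label{eq:est}
  \theta_1+2\le33z,\qquad \theta_r+4\le z_r^2\quad(r\ge2),\qquad \lceil h(m)\rceil\le5q .
\end{equation}
To verify them, note that $y_{r+2}>t_r$.
So for $u\le t_r$ we have $\nu(u)\le r$ and $h(u)\le7+(3+2r)\ln u$.
In particular, $\theta_r\le8+6.3(3+2r)z_r$.
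This gives the first two estimates, as $z\ge10$ and $z_r\ge512r$ for $r\ge2$.
The third follows from $3+2k\le c\le\sqrt q$ and $\ln m\le3\ln q\le3\sqrt q$.

\paragraph{The Invariants.}
Constructor keeps track of a set $A^*$ of \emph{recorded} nodes with $S\subseteq A^*\subseteq A$, and she relies only on these.
Initially $A^*$ consists of $S$ and $\lceil h(m)\rceil$ reserve nodes from every cell.
A node leaves $A^*$ when it is deleted and joins $A^*$ when a strong node moves to it.
The \emph{supply} $b_f$ of cell~$f$ is the number of its recorded nodes, where strong nodes count twice.
We write $b_f^r$ for the contribution of layer~$r$ to~$b_f$.

Suppose that the $r$-th strong node is in cell~$f$.
It \emph{serves} a cell~$g$ by two moves, first to an unrecorded node of~$f$ and then to another unrecorded node of~$g$, both in layer~$r$.
For $g\ne f$ this is possible whenever layer~$r$ has a \emph{free link} between $f$ and~$g$, that is, a link with no recorded end.
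A service raises $b_g$ and $b^r_g$ by two and changes no other supply.
Indeed, if $g\ne f$, cell $f$ gains a recorded node and loses a strong one.

After Destructor's first turn we divide the play into \emph{stages} of four turns, each beginning with a turn of Constructor.
In a stage she either skips twice or performs one service, which she chooses at its start.
Destructor's intermediate turn cannot obstruct the service, because it neither moves a strong node nor records a node.
So the effect of a stage is that of the service, if any, followed by the removal of at most two weak nodes from~$A^*$.

For $r\ge2$, cell $f$ \emph{$r$-blocks} a cell $g\ne f$ if at least three of the five nodes $(f,\rho,g(\rho))$ in layer~$r$ are recorded.
If neither of two cells $r$-blocks the other, there is a free link between them in layer~$r$.

Finally, for $2\le r\le k'$ Constructor keeps a \emph{list} $Q_r$, which is a set of exactly $y_r$ cells.
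The next service of the $r$-th strong node will go to a cell of this list.
The initial lists are arbitrary; they exist because $y_r\le t_{r-1}<m$.
For a set $X$ of cells let
\[
  F(X)=\sum_{f\in X}b_f+2\cdot\bigl|\{r : 2\le r\le k',\ Q_r\subseteq X\}\bigr| .
\]
Thus $X$ is credited in advance with every service that is certain to fall into it.
Constructor maintains the following conditions at the start of each stage.
\begin{description}
\item[(I1)] Every nonempty set $X$ of cells satisfies $F(X)\ge|X|\,h(|X|)-2$.
\item[(I2)] Every cell $f$ satisfies $b^1_f\le\theta_1+2$.
For $2\le r\le k'$, every cell $f$ satisfies $b^r_f\le\theta_r+4$, and every $f\in Q_r$ satisfies $b^r_f\le\theta_r+2$.
\item[(I3)] For $2\le r\le k'$, the cell of the $r$-th strong node is $r$-blocked by at most $y_r/2$ cells of~$Q_r$.
\end{description}
They hold before the first stage: at most one node has been deleted, and each layer contains at most one recorded node.

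\paragraph{The Strategy.}
A nonempty set $X$ of cells is \emph{deficient} if $F(X)<|X|\,h(|X|)$.
One service has to help all deficient sets simultaneously, so we first show that they have many cells in common.

\begin{lemma}\label{lem:common}
Assume that \textup{(I1)} holds and that a deficient set exists, and let $t$ be the least size of such a set.
Then $Y=\{f: b_f\le h(t)+1\}$ is contained in every deficient set, and $|Y|>t/(h(t)+1)$.
\end{lemma}
\begin{proof}
Let $X$ be deficient, $u=|X|\ge t$, and $f\notin X$.
At most $\nu(u+1)$ lists are contained in $X\cup\{f\}$. Hence
\begin{align*}
  b_f&\ge F(X\cup\{f\})-F(X)-2\nu(u+1)\\
     &>(u+1)h(u+1)-2-u\,h(u)-2\nu(u+1)\ =\ h(u)+1\ \ge\ h(t)+1 .
\end{align*}
So $f\notin Y$, which proves $Y\subseteq X$.
If $|X|=t$, we obtain
$(t-|Y|)(h(t)+1)\le F(X)<t\,h(t)$,
and the bound on $|Y|$ follows.
\end{proof}

Next we show that a strong node can always serve its present list and at the same time prepare for an arbitrary new one.

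\begin{lemma}\label{lem:lists}
Assume \textup{(I2)} and \textup{(I3)}.
Let $2\le r\le k'$, and let $Q'$ be any set of $y_r$ cells.
The $r$-th strong node can serve a cell $g\in Q_r$ such that afterwards $g$ is $r$-blocked by at most $y_r/2$ cells of~$Q'$.
\end{lemma}
\begin{proof}
A quadratic polynomial is determined by its values in three rows.
By (I2) and~\eqref{eq:est}, a cell has at most $z_r^2$ recorded nodes in layer~$r$.
So it $r$-blocks at most $\beta=z_r^6$ cells.
Note that $y_r\ge1024\beta$.
Let $f$ be the cell of the $r$-th strong node.
We discard from $Q_r$
\begin{itemize}
\item the cells that $r$-block $f$, of which there are at most $y_r/2$,
\item the cell $f$ and the cells that it $r$-blocks, of which there are at most $\beta+1$,
\item the cells that are $r$-blocked by at least $y_r/4$ cells of $Q'$, of which there are at most $y_r\beta/(y_r/4)=4\beta$.
\end{itemize}
Some cell $g$ remains.
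There is a free link between $f$ and $g$ in layer~$r$, so $g$ can be served.
The service records nodes only in $f$ and~$g$.
Afterwards at most $y_r/4+1\le y_r/2$ cells of $Q'$ $r$-block~$g$.
\end{proof}

\begin{lemma}\label{lem:sustain}
If \eqref{eq:q} holds, Constructor sustains the chain with $k'\le k$ strong nodes.
\end{lemma}
\begin{proof}
Assume that (I1)--(I3) hold at the start of a stage.
If no set is deficient, Constructor skips twice.
Otherwise she takes $t$ and $Y$ from Lemma~\ref{lem:common} and chooses $r\le k'$ with $t_{r-1}<t\le t_r$.
All cells of $Y$ have supply at most~$\theta_r$.

\emph{Case $r=1$.}
Her first strong node, which is in some cell~$f$, serves an arbitrary cell $g$ of the nonempty set~$Y$.
By (I2) and~\eqref{eq:est}, each of $f$ and $g$ has at most $33z$ recorded nodes in the $67z$ rows of layer~$1$.
So there is a free link if $f\ne g$, and there are two unrecorded nodes if $f=g$.
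The service preserves (I2) and (I3).
No value $F(X)$ decreases, and $F(X)$ grows by two for all $X\supseteq Y$.

\emph{Case $r\ge2$.}
Here $|Y|>t_{r-1}/\theta_r\ge z_r^9/z_r^2=y_r$.
She chooses a set $Q'\subseteq Y$ of $y_r$ cells, serves a cell $g\in Q_r$ according to Lemma~\ref{lem:lists}, and replaces $Q_r$ by~$Q'$.
Other layers and lists are unaffected, so (I3) is preserved.
Before the service we had $b^r_g\le\theta_r+2$, and $b^r_f\le\theta_r$ for all $f\in Q'$.
Hence (I2) is preserved as well.
Writing $[\,\cdot\,]$ for the truth value of a condition, the change of $F(X)$ is
\[
  2\,[g\in X]-2\,[Q_r\subseteq X]+2\,[Q'\subseteq X]\ \ge\ 2\,[Q'\subseteq X],
\]
where $Q_r$ is the old list, which contains~$g$.
Again no value $F(X)$ decreases, and $F(X)$ grows by at least two for all $X\supseteq Y$.

By (I1) and Lemma~\ref{lem:common}, no set is deficient after the service.
Removing at most two weak nodes from $A^*$ lowers each $F(X)$ by at most two and cannot violate (I2) or (I3).
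So all three conditions hold at the start of the next stage.

No list is contained in a singleton.
Hence (I1) gives $b_f\ge5$ for every cell~$f$, and $f$ has at least three recorded nodes at the start of each stage.
At least one of them stays active throughout the stage.
\end{proof}

\begin{theorem}\label{thm:lower}
There are absolute constants $\varepsilon>0$ and $\Delta_0$ such that for all $\Delta\ge\Delta_0$
\[
  N(\Delta,k)\ge\frac{\varepsilon\,\Delta^3}{k+\log^{(k)}\Delta}\quad\text{if }1\le k\le\log^*\Delta,
  \qquad
  N(\Delta,k)\ge\frac{\varepsilon\,k\Delta^3}{(\log^*\Delta)^2}\quad\text{if }k\ge\log^*\Delta .
\]
\end{theorem}
\begin{proof}
Let $k\le\log^*\Delta$ and $z=\max\{10,\lceil\log^{(k)}\Delta\rceil\}$.
Then $z_{k+1}\ge\Delta$ and $c=O(k+\log^{(k)}\Delta)=O(\log\Delta)$.
By Bertrand's postulate there is a prime $q$ with $\Delta/(8c)\le q\le\Delta/(4c)$.
For large~$\Delta$ we have $q\ge c^2$, and also $cq^2\le\Delta^2\le t_k$.
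So Lemma~\ref{lem:sustain} applies.
The chain has maximum degree at most $\Delta$ and $c^2q^3\ge\Delta^3/(512c)$ nodes.

For $k\ge\log^*\Delta$ we concatenate $\lfloor k/\log^*\Delta\rfloor$ copies of the chain for $\log^*\Delta$ strong nodes and use Remark~\ref{rem:copies}.
The degree bound $4cq$ remains valid.
\end{proof}

For fixed $k$ and large $\Delta$ we have $\log^{(k)}\Delta\ge\max\{32,k\}$.
Theorems~\ref{thm:upper} and~\ref{thm:lower} then match up to an absolute constant factor, which proves our main result.

\begin{theorem}\label{thm:main}
For every fixed $k\ge1$ we have $N(\Delta,k)=\Theta\bigl(\Delta^3/\log^{(k)}\Delta\bigr)$.
\end{theorem}

\section{Results for Unbalanced Games}\label{sec:unbalanced}

It is pointed out in~\cite{GRT11} that the balance between deletion and restoration matters for the complexity of the games.
We show that it also governs the size of the networks.
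As before, all nodes are initially active, the maximum degree is at most~$\Delta$, and there are between $1$ and $k$ strong nodes.

\paragraph{A Slower Constructor.}
An arbitrarily small loss of speed removes almost the entire advantage of mobility.

\begin{theorem}
Suppose that Constructor wins although she has to skip every $p$-th turn.
Then the network has $O(k\Delta\log\Delta/\log\log\Delta)$ nodes, with a constant independent of $p$ and~$k$.
\end{theorem}
\begin{proof}
We may assume that there are exactly $k$ strong nodes.
Let $I$ be an independent set of~$G$, and let Destructor delete weak nodes outside $I$ as long as there are any.
The number of active nodes drops at least once in every $p$ rounds, so he reaches a position in which all weak nodes lie in~$I$.
The network is still connected, so each node of $I$ is strong or has a strong neighbor.
Thus every independent set is contained in a union of $k$ balls.

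Let $n=|V|$, $\gamma=n/(2k(\Delta+1))$, and $t=\lceil k\gamma\rceil$; we may assume $\gamma\ge1$.
Choose $t$ nodes successively, each outside the balls of the earlier ones.
There are at least $(n/2)^t$ such sequences, and each forms an independent set. Hence
\[
  (n/2)^t\ \le\ \binom nk\bigl(k(\Delta+1)\bigr)^t .
\]
This gives $\gamma^{k\gamma}\le(en/k)^k$, that is, $\gamma^\gamma\le2e\gamma(\Delta+1)$.
So $\gamma=O(\log\Delta/\log\log\Delta)$.
\end{proof}

\paragraph{A Faster Constructor.}
With a second step per turn Constructor can make up for the time she spends on travel.
The game then behaves like the minimum backlog problem, and we adapt the bounds of~\cite[Section~3]{BFK15}.

\begin{theorem}
If Constructor may perform up to two movements per turn, the largest network on which she wins has $k\cdot2^{\Theta(\sqrt{\Delta\log\Delta})}$ nodes, with constants independent of~$k$.
\end{theorem}
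\begin{proof}
For the upper bound let $\ell=\lceil\sqrt{\Delta/\log\Delta}\,\rceil$ and $P=\lceil\Delta/\ell\rceil$.
Suppose that there are at least $3k\,2^P(\Delta+1)^{4\ell+1}$ nodes.
Then we find $3k\,2^P$ centers at pairwise distance at least $4\ell+2$.
Call the ball of such a center fresh if it has never contained a strong node.
Destructor makes $P$ passes as in Lemma~\ref{lem:step}, but now deletes $\ell$ neighbors of each center per pass, abandoning a ball when it is spoiled.
During a pass that starts with $M$ fresh balls Constructor takes at most $2\ell M$ steps.
A strong node needs at least $4\ell$ steps from one ball to another, so at most $M/2+k$ balls are spoiled.
Thus $M+2k$ shrinks at most by a factor of two per pass.
Initially it is at least $3k\,2^P$.
So some ball is fresh after $P$ passes, and its center is isolated.

For the lower bound it suffices to treat $k=1$, since Remark~\ref{rem:copies} remains valid.
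Let $s=\lfloor\Delta/4\rfloor$ and now $\ell=\lfloor\delta\sqrt{s/\log s}\rfloor$ for a small constant $\delta>0$.
Take a chain of $m=s^\ell$ cells of size~$s$.
Choose one node in each cell, and connect these nodes by a tree of depth at most~$\ell$ with at most $s$ children per node.
The maximum degree is at most $4s$, and the diameter is at most $D=2\ell+2$.
Put $\eta(t)=D\,(2+\sum_{i=1}^t1/i)$.
For small enough $\delta$ and large $\Delta$ we have $\eta(m)+D\le s$.

Constructor initially records $\lceil\eta(m)\rceil$ nodes in each cell, and a deleted node ceases to be recorded.
Let $a(X)$ be the number of recorded nodes in a set $X$ of cells.
She plays in stages of $D$ rounds and ensures $a(X)\ge|X|\,\eta(|X|)-D$ for all nonempty $X$ at the start of each stage.
Call $X$ deficient if $a(X)<|X|\,\eta(|X|)$.
A deficient set $X$ of size~$t$ contains a cell with fewer than $\eta(t)$ recorded nodes, whereas each $f\notin X$ satisfies
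\[
  a(\{f\})>(t+1)\eta(t+1)-D-t\,\eta(t)=\eta(t).
\]
So if deficient sets exist, a cell with the fewest recorded nodes belongs to all of them and has at least $D$ unrecorded nodes.
Within her $2D$ steps she walks to this cell and visits $D$ such nodes, recording each on her visit.
If no set is deficient, she skips.
Destructor deletes at most $D$ nodes per stage, so the invariant is preserved.
Each cell starts each stage with at least $\eta(1)-D=2D$ recorded nodes.
Hence she sustains the chain, which has $s^{\ell+1}=2^{\Omega(\sqrt{\Delta\log\Delta})}$ nodes.
\end{proof}

\section{Perspectives}

For every fixed number of strong nodes we have determined, up to a constant factor, the size of the largest network of given degree that Constructor can keep connected without creating nodes.
Several questions remain.
\begin{enumerate}
\item For $k\ge\log^*\Delta$ our bounds differ by a factor $O((\log^*\Delta)^2)$.
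One factor $\log^*\Delta$ arises because each strong node has a layer of its own, the other because each copy of the chain has a full team of strong nodes.
Is $N(\Delta,k)=\Theta(k\Delta^3)$ when $k$ is sufficiently large in terms of~$\Delta$?
\item Destructor's strategies apply to every network, whereas Constructor's networks are specially designed and contain large cliques.
How many strong nodes does she need on a random regular graph, or on a graph of large girth?
\item We have considered Constructor's speeds below, equal to, and twice that of Destructor.
How does the largest size grow at speed $1+\varepsilon$ when $\varepsilon$ tends to zero with~$\Delta$?
\item In Lemma~\ref{lem:step} Destructor watches the strong nodes closely.
It would be interesting to know whether the iterated logarithm survives if he has to fix his deletions in advance.
\end{enumerate}

\end{document}
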